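# Splitting the Noise: A short proof of amplification for banded matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Choquette-Choo et al. (2023) showed that $n$ steps of a $b$-banded matrix mechanism, under cyclic sampling, are at least as private as $\lceil n/b\rceil$ sampled Gaussian queries. We give a short proof of this theorem for every sampling distribution it allows, with adaptive gradients and with no sign condition on the matrix. We split the Gaussian noise into two independent parts before training begins, after which the mechanism is an exact post-processing of the sampled queries. The proof uses no composition theorem and no reduction from adaptive to non-adaptive queries. It applies unchanged to non-banded matrices, with an operator norm in place of the largest column norm.

## 1 Introduction

We study differentially private (DP) training with a matrix factorization mechanism, which releases the rows of $\mathbf y=\mathbf C\mathbf x+\mathbf z$ one at a time. Here $\mathbf x\in\mathbb R^{n\times d}$ holds the batch gradients, $\mathbf C\in\mathbb R^{n\times n}$ is lower triangular, and $\mathbf z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. If $\mathbf C$ is *$b$-banded*, meaning $\mathbf C_{[i,s]}=0$ for $i-s\ge b$, the mechanism is called BandMF. The main theorem of Choquette-Choo et al. [1] says that BandMF inherits the privacy amplification of DP-SGD.

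**Theorem 1** (Informal version of Theorem 2). *Split the data into $b$ parts and visit them cyclically, sampling each batch from the current part. If the columns of $\mathbf C$ have norm at most $\kappa$, then BandMF is at least as private as $\lceil n/b\rceil$ Gaussian queries of sensitivity $\kappa$ on batches sampled in the same way from a single part.*

The difficulty is that one secret batch affects up to $b$ outputs, and new gradients are computed from those outputs as they appear.

**Contributions.** We avoid this difficulty by moving noise from the output of $\mathbf C$ to its input. For example, let $n=b=2$ and let the first column of $\mathbf C$ be $(3/5,4/5)^\top$. The independent noises can be written $z_1=(3\xi+4\eta)/5$ and $z_2=(4\xi-3\eta)/5$, with $\xi,\eta$ independent $\mathcal N(0,\sigma^2)$. Then

$$y_1=\tfrac35(x_1+\xi)+\tfrac45\eta,\qquad y_2=\tfrac45(x_1+\xi)+\mathbf C_{[2,2]}\,x_2-\tfrac35\eta .$$

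However $x_2$ depends on $y_1$, the first batch enters only through the single noisy answer $x_1+\xi$. Our proof (Sec. 3) makes this substitution for all steps at once. Its only tools are that covariances of independent Gaussians add and that post-processing preserves DP.

**Related work.** The proof in [1, App. F.2] partitions the rows of $\mathbf C$ into groups and discards those unaffected by the differing example. It treats each remaining group as a sequence of adaptive queries, collapses that sequence to one query by a result of Denisov et al. [4, Claim D.1], and reassembles the groups under the hidden sample. We keep its observation that columns $b$ apart have disjoint supports. One identity replaces the grouping, the collapsing result and the reassembly.

A later route uses the dimension-reduction lemma of Choquette-Choo, Ganesh, Steinke and Thakurta [2, Lemma 4.5]. That lemma is proved by a monotonicity argument, an inequality for hockey-stick divergences and a backward induction over rows. It is applied when examples participate independently [3, 9], and Dong and Ganesh [5] explain the cyclic Poisson case this way. McKenna and Ganesh [9] invoke the general theorem of [1] for random allocation.

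Adding independent noise to complete a Gaussian covariance is a classical idea from the comparison of linear normal experiments [7]. In DP it is used to compare linear Gaussian mechanisms [11]. The closest argument to ours is that of Smith and Thakurta [10], who use the rank-one case, with an online Cholesky factorization, to prove fully adaptive composition for Gaussian DP. Jain et al. [8] also handle adaptive streams by simulation. Our contribution is to apply the completion to a whole residue class of columns of $\mathbf C$. The added noise then depends on neither the gradients nor the sample, and can be drawn in advance.

## 2 Matrix Mechanisms, Sampling, and Privacy

**Adjacency and queries.** A dataset $D$ is a list of records whose positions are split, independently of the data, into parts $D_1,\dots,D_b$ of size $\check m$. Adjacent datasets differ in one position. Any such adjacency is allowed, for instance zeroing out or replacing a record.

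We write $D_j[S]$ for the batch indexed by $S\subseteq[\check m]$. A *query* maps batches to $\mathbb R^d$. It has *sensitivity* $\kappa$ if its values on adjacent batches are within $\kappa$ in $\ell_2$ norm.

Let $k=\lceil n/b\rceil$, and let $\mathcal S$ be any distribution on $k$-tuples of subsets of $[\check m]$. It may correlate both examples and rounds. The two mechanisms below are Algorithms 6 and 7 of [1].

> **Algorithm 1** (Matrix mechanism with cyclic sampling)
>
> Independently for each $j\in[b]$, secretly draw $(S_j,S_{j+b},\dots,S_{j+(k-1)b})\sim\mathcal S$.
>
> For $i=1,\dots,n$, take $j\in[b]$ with $j\equiv i \pmod b$, and release $\mathbf y_i$, where
> $$\mathbf x_i=f_i(\mathbf y_{<i};D_j[S_i]),\qquad \mathbf y_i=\sum_{s\le i}\mathbf C_{[i,s]}\mathbf x_s+\mathbf z_i .$$

For each history $\mathbf y_{<i}$, the function $f_i(\mathbf y_{<i};\cdot)$ is an arbitrary query of sensitivity 1. In training it is the sum of clipped gradients at the current model. That model is a function of $\mathbf y_{<i}$, because the noisy gradients are the rows of $\mathbf C^{-1}\mathbf y$.

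> **Algorithm 2** (Sampled Gaussian queries on a dataset $\tilde D$ of size $\check m$)
>
> Secretly draw $(T_1,\dots,T_k)\sim\mathcal S$.
>
> For $t=1,\dots,k$, receive from an analyst an adaptively chosen query $h_t$ of sensitivity $\kappa$, and answer $h_t(\tilde D[T_t])+\mathcal N(0,\sigma^2\mathbf I_d)$.

As in DP-SGD, the queries take values in $\mathbb R^d$. The theorem statements in [1] leave this dimension implicit, and the proof there calls the queries scalar. App. B.2 shows that scalar queries suffice under Poisson sampling. App. B.3 shows that restricting to them would make the theorem false for general $\mathcal S$, even for $\mathbf C=\mathbf I$.

**Standard guarantees.** As in [1], a *standard DP guarantee* is one of $\epsilon$-DP, $(\epsilon,\delta)$-DP, Rényi DP, zCDP and Gaussian DP. Each is a condition on the two output laws for every adjacent pair of datasets, and each is preserved when the same map is applied to both outputs. Algorithm 2 satisfies a guarantee if the view of every analyst, consisting of its coins and the answers, satisfies it. Considering only deterministic analysts gives the same definition (App. B.1).

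## 3 Amplification by Noise Splitting

### 3.1 Statement and proof

**Theorem 2** ([1, Theorem 5]). *Let $\mathbf C$ be lower triangular and $b$-banded, with largest column norm $\kappa$. For every $\mathcal S$, Algorithm 1 satisfies every standard DP guarantee that Algorithm 2 satisfies with the same $\mathcal S$, $\kappa$ and $\sigma$.*

*Proof.* Assume $\kappa>0$, since otherwise $\mathbf y=\mathbf z$. Fix adjacent $D,D'$, differing in part $j$. Let $J=\{i\in[n]: i\equiv j \pmod b\}$, let $\mathbf P$ be the coordinate projection onto $J$, and put $\mathbf M=\mathbf C\mathbf P/\kappa$.

*Split the noise.* Column $i$ of $\mathbf C$ is supported on rows $i,\dots,i+b-1$. So the columns of $\mathbf M$ have disjoint supports and norm at most 1. Hence $\|\mathbf M\|_{\rm op}\le1$, and $\mathbf I-\mathbf M\mathbf M^\top$ is a covariance matrix. Let $\boldsymbol\xi,\mathbf w\in\mathbb R^{n\times d}$ be independent of each other and of the sampling, with i.i.d. columns of law $\mathcal N(0,\sigma^2\mathbf I)$ and $\mathcal N(0,\sigma^2(\mathbf I-\mathbf M\mathbf M^\top))$ respectively. Covariances add, so we may run Algorithm 1 with $\mathbf z=\mathbf M\boldsymbol\xi+\mathbf w$. Then

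$$\mathbf y=\mathbf C\tilde{\mathbf x}+\mathbf w,\qquad\text{where }\ \tilde{\mathbf x}=\mathbf x+\mathbf P\boldsymbol\xi/\kappa. \tag{1}$$

*Read (1) as an analyst.* Run Algorithm 2 on $D_j$, calling its index sets $(S_i)_{i\in J}$ and its noise vectors $(\boldsymbol\xi_i)_{i\in J}$. If $|J|<k$, its last round is spent on the zero query. The analyst knows the other parts of $D$, and draws their index sets and $\mathbf w$ itself. All these variables have the same joint law as above, because the parts are sampled independently. At step $i$, knowing $\mathbf y_{<i}$, the analyst obtains $\tilde{\mathbf x}_i$ as follows.

- If $i\notin J$, it computes $\tilde{\mathbf x}_i=\mathbf x_i$ directly.
- If $i\in J$, it submits the sensitivity-$\kappa$ query $\kappa f_i(\mathbf y_{<i};\cdot)$ and receives $\kappa\mathbf x_i+\boldsymbol\xi_i=\kappa\tilde{\mathbf x}_i$.

As $\mathbf C$ is lower triangular, it can now compute $\mathbf y_i$ from (1). It therefore reproduces the output of Algorithm 1 on $D$.

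The other parts of $D$ and $D'$ agree, so the same analyst, run against $D'_j$, reproduces the output on $D'$. The theorem follows by post-processing. $\square$

### 3.2 Corollaries

**Sampling.** Taking $\mathcal S$ to be $k$ independent uniform subsets of size $B$ gives [1, Theorem 4]. For a dataset of size $m=b\check m$, including each index in each round independently with probability $Bb/m$ gives the Poisson statement [1, Theorem 1].

**Shuffling.** Suppose $Bb$ divides $m$, and the dataset is shuffled once and read cyclically in batches of size $B$. Each record then appears in only one residue class of steps. Given the resulting partition, the orders within the parts are independent and uniform. Apply Theorem 2 to each partition and average (App. B.1). BandMF is then at least as private as $k$ queries, with values in $\mathbb R^d$, on a shuffled dataset of size $m/b$ read in the same way.

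**Non-banded matrices.** The proof used bandedness only to obtain $\|\mathbf M\|_{\rm op}\le1$. Writing $\mathbf P_j$ for the projection onto residue class $j$, we have therefore also proved the following.

**Corollary 3.1.** *Theorem 2 holds for every lower-triangular $\mathbf C$ and every $b$, with $\kappa=\max_{j\in[b]}\|\mathbf C\mathbf P_j\|_{\rm op}$.*

For $b$-banded $\mathbf C$ this $\kappa$ is exactly the largest column norm. A different extension of cyclic Poisson sampling to non-banded matrices, by conditional composition, is given in [2, App. A].

**Example 3.1.** Let $\mathbf C_{[i,s]}=\lambda^{i-s}$ for $i\ge s$, with $0<\lambda<1$. Then $0\le(\mathbf C^\top\mathbf C)_{[s,t]}\le\lambda^{|s-t|}/(1-\lambda^2)$. Bounding the top eigenvalue of $\mathbf P_j\mathbf C^\top\mathbf C\mathbf P_j$ by its largest row sum gives

$$\kappa^2\le\frac1{1-\lambda^2}\cdot\frac{1+\lambda^b}{1-\lambda^b}.$$

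The first factor is the limit of the largest squared column norm as $n\to\infty$. The second tends to 1 exponentially in $b$.

## 4 Discussion and Limitations

The proof is an exact simulation, so it transfers any notion of privacy that is checked pair by pair and is preserved by post-processing. Like the original theorem, it fixes the partition and needs the parts to be sampled independently. It does not capture the further amplification available when an example's residue class is random or can change [3, 5, 9]. We also do not determine whether scalar queries are the worst case of Algorithm 2 for fixed-size sampling or shuffling, which the scalar wording of the shuffling corollary [1, Cor. F.1] would require.

## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $d$ | Number of steps, dimension of a gradient |
| $b$, $\check m$ | Number of parts (and bands), size of a part |
| $k$, $\mathcal S$ | Number of rounds per part, law of their index sets |
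| $\kappa$, $\sigma$ | Query sensitivity in Algorithm 2, noise standard deviation |
| $\mathbf y_i$, $\mathbf y_{<i}$ | Row $i$ of $\mathbf y$, the rows before it |
| $\varphi$, $\Phi$ | Standard normal density and distribution function |

## B Additional Analysis of Algorithm 2

This appendix concerns the conventions in Sec. 2. The proof of Theorem 2 does not use it.

### B.1 Data-independent coins

Each standard guarantee is a family of upper bounds on $\int(p-e^\epsilon q)_+$ or on $\int p^\alpha q^{1-\alpha}$ with $\alpha>1$, where $p,q$ are the two output densities. For Gaussian DP this is a result of [6]: $\mu$-GDP is equivalent to $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$, where

$$\delta(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

If the output includes coins whose law does not depend on the data, each integral is the average of its values given the coins. So a guarantee that holds for every value of the coins also holds when they are random.

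### B.2 Scalar queries suffice under independent participation

Numerical accounting for Poisson sampling uses scalar Gaussian mixtures. The reduction to them is known (see [2, Lemma 4.5]). We include a proof by the rank-one splitting of [10].

**Proposition B.1.** *Use zero-out adjacency. Suppose each query is a sum of per-record vectors of norm at most $\kappa$, with a zeroed record contributing $0$. Suppose the participation vector $\pi\in\{0,1\}^k$ of the differing record is independent of the joint participation of the others. Then the two views of any analyst in Algorithm 2 are obtained by applying one randomized map to $\kappa\pi+\mathcal N(0,\sigma^2\mathbf I_k)$ and to $\mathcal N(0,\sigma^2\mathbf I_k)$.*

*Proof.* Write the input of the map as $s=\theta\kappa\pi+\eta$, where $\theta\in\{0,1\}$ and $\eta\sim\mathcal N(0,\sigma^2\mathbf I_k)$. The map draws the analyst's coins and the participation of the other records, and runs the analyst.

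In round $t$ it knows the total $\mathbf a_t$ of the other sampled records. It also knows the vector $\kappa\mathbf v_t$, with $\|\mathbf v_t\|\le1$, that the differing record would contribute if present and sampled. Using fresh noise, it answers

$$\mathbf a_t+s_t\mathbf v_t+\mathcal N\big(0,\sigma^2(\mathbf I_d-\mathbf v_t\mathbf v_t^\top)\big).$$

Given $\pi$, the initial draws and the earlier answers, $\eta_t$ is still $\mathcal N(0,\sigma^2)$. So the answer has conditional law $\mathcal N(\mathbf a_t+\theta\pi_t\kappa\mathbf v_t,\sigma^2\mathbf I_d)$, as in Algorithm 2. $\square$

When the $f_i$ are sums of clipped gradients, the analyst of Theorem 2 submits only queries of this form. Under Poisson sampling with rate $q$, BandMF is therefore dominated by the usual pair: the $k$-fold products of $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(\kappa,\sigma^2)$ and of $\mathcal N(0,\sigma^2)$.

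### B.3 Scalar queries do not suffice in general

**Proposition B.2.** *Use zero-out adjacency, with queries treating a zeroed record as absent. Let $b=1$, $\mathbf C=\mathbf I$ and $\sigma=\kappa=1$. There are $\mathcal S$ and $d$ for which Algorithm 2, restricted to real-valued queries, is $(0,0.07)$-DP, while Algorithm 1 with suitable sum queries in $\mathbb R^d$ is not $(0,0.38)$-DP.*

*Proof.* Let $r=100$ and $K=d=10^4$. The dataset has one special record $*$ and $K$ groups $G_1,\dots,G_K$ of $r$ records each. Number the rounds $0,\dots,K$ and draw $\tau$ uniformly from $[K]$. Round $0$ uses $G_\tau$, round $\tau$ uses $\{*\}$, and all other batches are empty.

*Vector queries.* Let each record of $G_t$ contribute the basis vector $\mathbf e_t$, and let $*$ contribute $\mathbf e_1$. Let $\hat\tau$ index the largest coordinate of the output of round $0$. A union bound gives $\Pr[\hat\tau\ne\tau]\le Ke^{-r^2/4}$. Consider the event that the first coordinate of the output of round $\hat\tau$ exceeds $1/2$. Zeroing $*$ lowers its probability by at least $2\Phi(1/2)-1-2Ke^{-r^2/4}>0.38$.

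*Scalar queries.* Fix a deterministic analyst and an adjacent pair. We bound the total variation distance between the views. If the differing record is in $G_t$, the two runs can be coupled to agree unless $\tau=t$, so the distance is at most $1/K$.

Now suppose the differing record is $*$. The first answer $u$ has the same joint law with $\tau$ in both runs. Put $p_t=\Pr[\tau=t\mid u]$. By the sensitivity bound, each mean $\mu_t=h_0(G_t)$ is within $r$ of $h_0(\emptyset)$, so

$$\mathbb E\sum_t p_t^2\le\mathbb E\max_t p_t=\frac1K\int\max_t\varphi(u-\mu_t)\,du\le\frac{1+2r/\sqrt{2\pi}}K\le\frac{1+r}K .$$

For $t\ge1$, let $\rho_t$ be the answer in round $t$ minus $h_t(\emptyset)$. If $*$ is zeroed, the $\rho_t$ are i.i.d. standard normal and independent of $u$. If $*$ is present and $\tau=t$, only $\rho_t$ is shifted. The shift is $a_t=h_t(\{*\})-h_t(\emptyset)$, which is determined by earlier answers and satisfies $|a_t|\le1$. The likelihood ratio of the views is therefore

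$$L=\sum_t p_tL_t,\qquad L_t=\exp(a_t\rho_t-a_t^2/2).$$

In the zeroed run, the $L_t-1$ are martingale differences with conditional variance $e^{a_t^2}-1\le e-1$, and the $p_t$ depend only on $u$. Hence $\mathbb E(L-1)^2\le(e-1)(1+r)/K$, and the distance is

$$\tfrac12\,\mathbb E|L-1|\le\tfrac12\sqrt{(e-1)(1+r)/K}<0.07. \qquad\square$$
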